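# How much can high order universal portfolios gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order universal portfolios are obtained by repeatedly adding Cover's portfolio to the market as a new asset. We prove ceilings on their performance that hold for every order, every choice of priors and every path of positive prices. Let each day whose log-returns have spread $\delta$ discount the past by $\cosh^{-2}(\lambda\delta)\approx e^{-\lambda^2\delta^2}$. The discounted regret against the best constant rebalanced portfolio is then non-negative for $\lambda\ge1$. For bounded daily spreads it remains bounded below for $\lambda>1/4$. Neither threshold can be lowered. For two assets whose log price ratio stays in $[-\rho,\rho]$, we show that the largest growth per unit of realized variance at order $\ell$ is $\min(\ell,1+\rho)$, up to absolute constants. The ceilings cover the uniform priors of the original construction. The matching examples use priors adapted to the market.

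## 1 Motivation and literature review

The universal portfolio (UP) of Cover (1991) averages the constant rebalanced portfolios (CRP) with respect to a prior. With the uniform prior it is within a polynomial factor of the best CRP in hindsight, or BCRP (Cover and Ordentlich, 1996). Being an average, it is also never above the BCRP.

Turinici (2023) proposed to treat the UP as an additional asset and to iterate, which produces the high order universal portfolios (HOUP) $UP^\ell$. He proved that they differ from the UP and can depend on the ordering of the days, and he found empirically that their wealth increases with $\ell$. He noted that other priors may be used and that the averaging argument no longer bounds $UP^\ell$ by the BCRP. He left open which price patterns the HOUP can capture.

An upper bound on wealth along every path is a *best-case* lower bound on regret. Gofer and Mansour (2016) proved that regularized leaders with a fixed regularizer have non-negative regret for linear losses. Guzmán, Mehta and Mortazavi (2021) treated convex losses and varying regularizers. These results concern a single learner, whereas a HOUP stacks arbitrarily many, and its ordinary regret can be linearly negative (Proposition 6). We therefore use discounted regret, for which upper bounds were studied by Cesa-Bianchi and Lugosi (2006) and by Chernov and Zhdanov (2010).

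The gain from one layer of rebalancing is the excess growth of Fernholz and Shay (1982). Pal and Wong (2013) decomposed it along the levels of a fund of funds. Singer (1997) and Zhang et al. (2026) compete with time-varying portfolios by building switches into the algorithm, which a HOUP does not do. We know of no earlier ceiling for the HOUP that is uniform in the order and the priors.

We consider two questions:

- What replaces the inequality $UP\le BCRP$ at higher orders?
- A CRP earns at most $1/8$ per unit of realized variance over the best asset. By how much can iteration multiply this figure?

For the first question, fix the number $K\ge2$ of assets. Let $\mathcal R_*(\lambda)$ be the infimum of the discounted regret (Definition 2) over all orders, priors, horizons and markets with daily spreads at most $1$. Propositions 1 and 4 give
$$
\mathcal R_*(\lambda)=0\ \ (\lambda\ge1),\qquad
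-\infty<\mathcal R_*(\lambda)<0\ \ (\tfrac14<\lambda<1),\qquad
\mathcal R_*(\lambda)=-\infty\ \ (0\le\lambda<\tfrac14).
$$
For the second question, Propositions 5 and 6 determine the answer up to absolute constants for two assets whose price ratio stays in a band.

Section 2 sets the notations. Section 3 proves the regret bounds and their sharpness, and Section 4 treats markets in a band. Section 5 draws consequences for serially dependent prices, and Section 6 concludes.

## 2 HOUP and discounted regret: definitions and notations

The market $\mathcal M$ has $K$ assets with prices $S^k_t>0$, $S^k_0=1$, and price relatives $f^k_t=S^k_t/S^k_{t-1}$. Put
$$
I_t=[\min_kf^k_t,\ \max_kf^k_t],\qquad
\delta_t=\ln\frac{\max_kf^k_t}{\min_kf^k_t},\qquad
Q_T=\sum_{t=1}^T\delta_t^2 .
$$
We call $\delta_t$ the *spread* of day $t$ and $Q_T$ the *realized variance*.

A portfolio $F$ has allocations $u_t=u_t(F)$ in the unit simplex $\mathcal S_K$, price relatives $c_t=\langle u_{t-1},f_t\rangle\in I_t$, and value $F_t=c_1\cdots c_t$. The portfolio $CRP(w)$ has $u_t\equiv w$ and value $\mathcal V(w)_t$.

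Portfolios $F^i$ can be combined in two ways.

- A **mix** rebalances finitely many of them to constant weights $w_i$, so that $u_t=\sum_iw_iu^i_t$. Its excess growth on day $t$ satisfies
$$
0\le J_t:=\ln c_t-\sum_iw_i\ln c^i_t\le\delta_t^2/8. \tag{1}
$$
The lower bound is Jensen's inequality. The upper bound is Hoeffding's lemma: $\ln\mathbb Ee^Y\le\mathbb EY+\delta^2/8$ when $Y$ lies in an interval of length $\delta$.

- A **holding** buys them according to a probability measure $p_0$ and never trades between them. Its value is $F_t=\int F^i_t\,p_0(di)$ and its shares at time $t$ are $p_t(di)=F^i_t\,p_0(di)/F_t$. Thus
$$
u_t=\int u^i_t\,dp_t,\qquad c_t=\int c^i_t\,dp_{t-1},\qquad \frac{dp_t}{dp_{t-1}}=\frac{c^i_t}{c_t}. \tag{2}
$$

**Definition 1** (HOUP). Let $\mu_\ell$ be any probability measure on $\mathcal S_{K+\ell-1}$, for $\ell\ge1$. Then $UP^\ell$ is the holding, with prior $\mu_\ell$, of all mixes of $S^1,\dots,S^K,UP^1,\dots,UP^{\ell-1}$. A HOUP is any portfolio obtained in this way.

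**Remark 1.** Uniform priors give the portfolios studied by Turinici. A Dirac prior produces a mix, and a prior on the vertices produces a holding of earlier assets. Hence any portfolio built from $\mathcal M$ by at most $\ell$ successive mixes and finite holdings is a HOUP of order $\ell$.

For $\lambda\ge0$ and a horizon $T$, let
$$
\beta_t=\cosh(\lambda\delta_t),\qquad \kappa_t=\beta_t-\beta_t^{-1},\qquad
\omega_t=\prod_{s=t+1}^T\beta_s^{-2},\qquad \gamma_t=\omega_t/\beta_t .
$$
Then
$$
\gamma_t\beta_t=\omega_t,\qquad \gamma_t/\beta_t=\omega_{t-1},\qquad \sum_{t=1}^T\gamma_t\kappa_t=1-\omega_0\le1. \tag{3}
$$

**Definition 2** (discounted regret).
$$
\mathcal R^\lambda_T(F)=\max_{w\in\mathcal S_K}\sum_{t=1}^T\gamma_t\ln\frac{\langle w,f_t\rangle}{c_t}.
$$

For $\lambda=0$ this is the usual regret. For small spreads $\gamma_t\approx e^{-\lambda^2(Q_T-Q_t)}$, so the two thresholds correspond to discount rates $1$ and $1/16$ per unit of variance. This discounting is mild: with spreads of $2\%$ and $\lambda=1$, a weight is divided by $e$ in about $2500$ days.

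Multiplying $f_t$ by a positive number changes neither allocations nor regrets. When $K=2$ we therefore take $f_t=(e^{x_t},1)$ and call the assets *stock* and *cash*. We then write $X_t=x_1+\dots+x_t$ and identify an allocation with the weight of the stock.

## 3 Theoretical questions

### 3.1 HOUP versus BCRP

**Proposition 1.** *Let $F$ be a HOUP of any order, with any priors, in any market.*

*(i) If $\lambda\ge1$, then for all choices of $a_t\in I_t$,*
$$
\sum_{t=1}^T\gamma_t\,\frac{\langle u_T-u_{t-1},f_t\rangle}{a_t}\ge0. \tag{4}
$$
*Moreover,*
$$
\mathcal R^\lambda_T(F)\ \ge\ \sum_{t=1}^T\gamma_t\ln\frac{\langle u_T,f_t\rangle}{c_t}\ \ge\ 0. \tag{5}
$$

*(ii) If $\lambda>1/4$, then*
$$
\mathcal R^\lambda_T(F)\ge-\ln\frac{8\lambda}{4\lambda-1}-(4\lambda+1)\max_{t\le T}\delta_t .
$$

**Remark 2.** A direct induction on log-wealth fails because each mix gains $J_t$, and these gains accumulate with the order. We instead replace the logarithm by a convex function, on which a mix gains nothing. The function is chosen so that a holding gains nothing either, once the past is discounted. That step uses two standard devices: telescoping relative entropies (see Helmbold et al., 1998) and exp-concavity (Kivinen and Warmuth, 1999).

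For $s>0$ let $\beta=\cosh s$ and $\kappa=\beta-1/\beta$. Call a function $\chi$ on an interval of $(0,\infty)$ *$s$-admissible* if it is convex and
$$
H(x)=\exp\frac{\beta\ln x-\chi(x)}{\kappa}
$$
is concave. If $\chi$ is admissible on $I$ and $a>0$, then $\chi(\cdot/a)$ is admissible on $aI$. Both thresholds come from the following lemma.

**Lemma 2.** *Let $x_\pm=e^{\pm2s}/\cosh s$. There is an $s$-admissible function on $(x_-,x_+)$ that equals $x$ on $[e^{-s},e^s]$.*

**Proof of Lemma 2.** Note that $\beta\kappa=\sinh^2s$ and $e^{\pm s}-\beta=\pm\sinh s$. For $\chi(x)=x$ we have
$$
\frac{H'}{H}=\frac{\beta-x}{\kappa x},\qquad
\frac{H''}{H}=\frac{(x-\beta)^2-\sinh^2s}{\kappa^2x^2}.
$$
So $H$ is concave on $[e^{-s},e^s]$. Extend it by its tangents at the two endpoints. These tangents vanish at $e^{\pm s}(1\pm\tanh s)=x_\pm$, so the extension is positive, concave and $C^1$ on $(x_-,x_+)$.

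Define $\chi=\beta\ln x-\kappa\ln H$ on that interval. On the two outer pieces $|x-x_\pm|\le x\tanh s$. Since $\kappa/\beta=\tanh^2s$, we have there
$$
\chi''=\frac{\kappa}{(x-x_\pm)^2}-\frac{\beta}{x^2}\ge0 .
$$
As $\chi$ is $C^1$, it is convex. ∎

**Proof of Proposition 1.** Days with $\delta_t=0$ change nothing and may be deleted.

*Step A: an invariant.* For each $t$ let $\chi_t$ be continuous and $\lambda\delta_t$-admissible on $I_t$, with associated function $H_t$. We claim that every HOUP satisfies
$$
\Psi(F):=\sum_{t=1}^T\gamma_t\Big[\sum_ku^k_T\,\chi_t(f^k_t)-\chi_t(c_t)\Big]\ge0. \tag{6}
$$
For an asset of $\mathcal M$ we have $\Psi=0$. For a mix, convexity gives $\Psi(F)\ge\sum_iw_i\Psi(F^i)$.

For a holding, put $q=p_T$ and $D_t=\int\ln(dq/dp_t)\,dq$. These relative entropies are finite, with $D_0\ge0$ and $D_T=0$. By (2),
$$
\int\ln(c^i_t/c_t)\,dq=D_{t-1}-D_t .
$$
Jensen's inequality under $q$, followed by the concavity of $H_t$, gives
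$$
\int\ln H_t(c^i_t)\,dq\le D_{t-1}+\ln\int H_t(c^i_t)\,dp_{t-1}\le D_{t-1}+\ln H_t(c_t).
$$
Multiply by $\kappa_t$ and substitute the definition of $H_t$:
$$
\int\chi_t(c^i_t)\,dq-\chi_t(c_t)\ \ge\ \beta_t(D_{t-1}-D_t)-\kappa_tD_{t-1}
=\beta_t^{-1}D_{t-1}-\beta_tD_t .
$$
Since $u_T=\int u^i_T\,dq$, summing with (3) yields
$$
\Psi(F)-\int\Psi(F^i)\,dq\ \ge\ \sum_{t=1}^T(\omega_{t-1}D_{t-1}-\omega_tD_t)=\omega_0D_0\ge0 .
$$
Induction on the order proves (6).

*Step B: proof of (i).* If $\lambda\ge1$, then $I_t/a_t\subset[e^{-\lambda\delta_t},e^{\lambda\delta_t}]$. By Lemma 2 the function $\chi_t(x)=x/a_t$ is admissible on $I_t$, and (6) becomes (4). To get (5), take $a_t=\langle u_T,f_t\rangle$ and use $\ln(a_t/c_t)\ge1-c_t/a_t$.

*Step C: proof of (ii).* Apply Lemma 2 with $s=\lambda\delta_t$. Since $x_+/x_-=e^{4\lambda\delta_t}$, we can rescale its domain so that
$$
I_t=[x_-e^{\eta},\,x_+e^{-\eta}],\qquad \eta=(4\lambda-1)\delta_t/2>0 .
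$$
As $H_t$ is positive and concave on $(x_-,x_+)$, all $x,x'\in I_t$ satisfy
$$
\frac{H_t(x)}{H_t(x')}\ge\frac{\min(x-x_-,\,x_+-x)}{x_+-x_-}
\ge\frac{e^\eta-1}{e^{4\lambda\delta_t}-1}
\ge\frac{4\lambda-1}{8\lambda}\,e^{-4\lambda\delta_t}.
$$
Now $\chi_t(x)-\ln x=(\beta_t-1)\ln x-\kappa_t\ln H_t(x)$, and $\beta_t-1\le\kappa_t$. The oscillation of $\chi_t-\ln$ on $I_t$ is therefore at most $\kappa_tC$, where
$$
C=\ln\frac{8\lambda}{4\lambda-1}+(4\lambda+1)\max_t\delta_t .
$$
Using $\ln\langle u_T,f_t\rangle\ge\sum_ku^k_T\ln f^k_t$, then (6) and (3), we obtain
$$
\mathcal R^\lambda_T(F)\ge\Psi(F)-C\sum_t\gamma_t\kappa_t\ge-C. \qquad ∎
$$

Proposition 1 also bounds the undiscounted wealth: every HOUP is matched or beaten by a slowly varying portfolio chosen in hindsight.

**Corollary 3.** *For every HOUP $F$ and every horizon $T$ there are $\bar u_1,\dots,\bar u_T\in\mathcal S_K$ such that*
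$$
F_T\le\prod_{t=1}^T\langle\bar u_t,f_t\rangle
\qquad\text{and}\qquad
\bar u^k_{t+1}\le\cosh\delta_t\,\cosh\delta_{t+1}\ \bar u^k_t\quad\text{for all }k\text{ and }t<T .
$$
*In particular $\sum_{t<T}\|\bar u_{t+1}-\bar u_t\|_1\le2Q_T$.*

**Proof.** Take $\lambda=1$. Put $\pi_s=1/\gamma_s-1/\gamma_{s+1}\ge0$ for $s<T$ and $\pi_T=1/\gamma_T$, so that $\gamma_t\sum_{s\ge t}\pi_s=1$. Define
$$
\bar u_t=\gamma_t\sum_{s=t}^T\pi_su_s. \tag{7}
$$
The weights at horizon $s$ are proportional to $\gamma_1,\dots,\gamma_s$. Hence (5) gives $\sum_{t\le s}\gamma_t\ln(\langle u_s,f_t\rangle/c_t)\ge0$. Multiply by $\pi_s$, sum over $s$ and use concavity:
$$
\ln F_T\le\sum_t\gamma_t\sum_{s\ge t}\pi_s\ln\langle u_s,f_t\rangle\le\sum_t\ln\langle\bar u_t,f_t\rangle .
$$
Each $\bar u^k_t/\gamma_t$ is non-increasing and $\gamma_{t+1}/\gamma_t=\beta_t\beta_{t+1}$, which gives the second inequality. It follows that
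$$
\|\bar u_{t+1}-\bar u_t\|_1\le2\big(1-(\beta_t\beta_{t+1})^{-1}\big)\le\delta_t^2+\delta_{t+1}^2. \qquad ∎
$$

### 3.2 On the sharpness of the two thresholds

**Proposition 4.** *Consider markets with two assets and spreads at most $1$.*

*(i) If $0\le\lambda<1$, some HOUP of order $2$ has $\mathcal R^\lambda_T<0$ in some such market.*

*(ii) If $0\le\lambda<1/4$, the infimum of $\mathcal R^\lambda_T$ over such markets, horizons and HOUPs is $-\infty$.*

**Remark 3.** Duplicating the cash extends both examples to any $K\ge2$. A Dirac prior at the maximizer in Definition 2 has zero regret. Together with Proposition 1, this proves the three cases for $\mathcal R_*(\lambda)$ stated in Section 1.

**Proof of (i).** Put $\nu=\lambda^2$, fix $0<\eta<(1-\nu)/4$ and let $b=\frac12-\eta$. For a small $v>0$, the market has three phases:

- $N$ days with $x_t=1/N$;
- $2N$ days with $x_t$ alternately $+\sigma$ and $-\sigma$, where $2N\sigma^2=v$;
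- $N$ days with $x_t=-L/N$, where $L=e^{-\nu v}\big(1+b\int_0^ve^{\nu s}ds\big)=1+O(v)$.

Let $\tilde\gamma_t=\gamma_t/\omega_0$. As $N\to\infty$, these weights tend uniformly to $1$ in the first phase and to $e^{\nu v}$ in the third. In the second phase they tend to $e^{\nu s}$ after variance $s$ has elapsed, and consecutive weights differ by $O(\sigma^2)$. Also, uniformly in $w\in[0,1]$,
$$
\phi_w(x):=\partial_w\ln(1-w+we^x)=x+(\tfrac12-w)x^2+O(|x|^3).
$$
Grouping the days of the second phase in pairs, we get
$$
\sum_t\tilde\gamma_t\phi_w(x_t)\ \longrightarrow\ 1+(\tfrac12-w)\int_0^ve^{\nu s}ds-e^{\nu v}L=(\eta-w)\int_0^ve^{\nu s}ds .
$$
By concavity, the maximizer $w_N$ in Definition 2 tends to $\eta$.

Let $y=1-\eta$, $Y_t=\sum_{s\le t}\phi_y(x_s)$ and $\Sigma_N=\sum_t\tilde\gamma_tY_{t-1}\phi_{w_N}(x_t)$. In the second phase $Y_t\to1-bs$. A pair of days starting from the value $Y$ contributes $\tilde\gamma_t(2bY-1)\sigma^2+o(\sigma^2)$ to $\Sigma_N$. Adding the three phases,
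$$
\begin{aligned}
\lim_N\Sigma_N&=\frac12+\int_0^ve^{\nu s}\Big[b(1-bs)-\frac12\Big]ds+\frac{e^{\nu v}}2\Big[(1-bv-L)^2-(1-bv)^2\Big]\\
&=\frac v2\,(1-\nu-4\eta)+O(v^2).
\end{aligned}
$$
Fix $v$ small and then $N$ large, so that $\Sigma_N>0$, $0<w_N<y$ and all spreads are at most $1$.

Let $UP^1$ have equal prior masses at $y-d$ and $y+d$. As $d\to0$, its allocation is
$$
y+d\tanh\Big(\frac12\ln\frac{\mathcal V(y+d)_t}{\mathcal V(y-d)_t}\Big)=y+d^2Y_t+o(d^2).
$$
Let $UP^2$ be the mix with weight $w_N/y$ on $UP^1$ and the rest on cash. Its allocation is $w_N+(w_N/y)d^2Y_t+o(d^2)$. Therefore
$$
\mathcal R^\lambda_T(UP^2)=-\omega_0\,(w_N/y)\,\Sigma_N\,d^2+o(d^2),
$$
which is negative for small $d$. ∎

**Proof of (ii).** We collect the excess growth of a single day many times. Mixing two portfolios brings their allocations on that day closer together, and holdings push them apart again.

Since $\lambda^2<1/16$, there is $\epsilon\in(0,\frac12)$ with
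$$
\epsilon(1-\epsilon)/8>\lambda^2h,\qquad h:=-\ln(1-2\epsilon).
$$
On a day with $x_t=\delta$, mix the allocations $\frac14$ and $\frac34$ with weights $(1-\epsilon,\epsilon)$ or $(\epsilon,1-\epsilon)$. Let $J$ be the smaller of the two excess growths. Then $J=\epsilon(1-\epsilon)\delta^2/8+O(\delta^3)$, so we can fix $\delta\in(0,1]$ with
$$
J>h\tanh^2(\lambda\delta). \tag{8}
$$

For a large integer $R$ let $N=R^4$. The market has $N$ days with $x_t=R/N$, then one day with $x_t=\delta$, then $N$ days with $x_t=-2R/N$. We construct HOUPs $A_j$ and $B_j$ whose allocations at time $N$ are $\frac14$ and $\frac34$. For fixed $j$ and $R\to\infty$, both will satisfy
$$
\ln F_N\le\ln4+jh+o(1),\qquad \ln F_T\ge jJ-o(1). \tag{9}
$$

For $j=0$, take the holdings of stock and cash with the required allocations at time $N$. Their initial share of stock tends to $0$, so (9) holds.

Given $A_j$ and $B_j$, let $\tilde A$ be their mix with weights $(1-\epsilon,\epsilon)$. Its allocation at time $N$ is $\frac14+\frac\epsilon2$. By (1) and $Q_N=R^{-2}$,
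$$
\ln\tilde A_N\le\ln4+jh+o(1),\qquad \ln\tilde A_T\ge(j+1)J-o(1).
$$
Let $A_{j+1}$ be the holding of $\tilde A$ and $CRP(\epsilon/2)$ in which the latter has share $2\epsilon$ at time $N$. Its allocation at that time is $(1-2\epsilon)(\frac14+\frac\epsilon2)+\epsilon^2=\frac14$.

Since $\mathcal V(\epsilon/2)_N\ge e^{\epsilon R/2}$ while $\tilde A_N$ is bounded, the initial share $p$ of the CRP tends to $0$. The value of $A_{j+1}$ is $(1-p)e^h\tilde A_N$ at time $N$, and at least $(1-p)\tilde A_T$ at time $T$. This gives (9) for $j+1$. The portfolio $B_{j+1}$ is obtained in the same way from the weights $(\epsilon,1-\epsilon)$ and $CRP(1-\epsilon/2)$.

Up to $O(R^{-2})$, the weights $\gamma_t$ equal $\cosh^{-2}(\lambda\delta)$ during the rise and $1$ during the fall. As $\sum_t|\ln c_t|\le3R+1$, every portfolio satisfies
$$
\sum_t\gamma_t\ln c_t\ge\ln F_T-\tanh^2(\lambda\delta)\ln F_N-1-o(1).
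$$
For large $R$ we have $\sum_t\gamma_tx_t<0$. By (1), the discounted log-wealth of every CRP is then at most $Q_T/8\le\frac18+o(1)$. Hence
$$
\limsup_{R\to\infty}\mathcal R^\lambda_T(A_j)\le3-j\,\big[J-h\tanh^2(\lambda\delta)\big].
$$
By (8) the right side tends to $-\infty$ with $j$. ∎

## 4 Results for two assets in a band

We now return to undiscounted wealth and answer the second question of Section 1.

**Proposition 5.** *Let $K=2$ and $|\ln(S^1_t/S^2_t)|\le\rho$ for all $t\le T$. Then, for all priors,*
$$
\ln UP^\ell_T\le\max_k\ln S^k_T+\min\Big\{\frac\ell8,\ \frac18+\Big(\rho-\frac12\Big)^+\Big\}\,Q_T .
$$

**Remark 4.** For $\rho\le\frac12$ this is the bound that already holds for a CRP. Moreover $\ln\mathcal V(\frac12)_T=X_T/2+\sum_t\ln\cosh(x_t/2)$ and $\ln\cosh(x/2)\ge x^2/8-x^4/192$. In such a band we therefore have
$$
\ln\frac{UP^\ell_T}{\mathcal V(1/2)_T}\le\frac14+\frac1{192}\sum_tx_t^4 .
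$$
To second order in the daily moves, no order and no prior improves on the growth rate of equal weights.

**Proof.** By (1), a mix exceeds its best component by at most $Q_T/8$ in log-wealth. A holding never exceeds the supremum of its components. This proves the bound with $\ell/8$.

For the other bound take $\lambda=1$. As $a_t$ runs over $I_t$, the number $y_t=(e^{x_t}-1)/a_t$ runs over the interval with center $\sinh x_t$ and half-length $\beta_t-1\ge\kappa_t/2$. For any $y_t$ in these intervals, (4) at horizon $s$ gives
$$
\sum_{t\le s}\gamma_t(u_s-u_{t-1})\,y_t\ge0. \tag{10}
$$

Put $z_t=\beta_tX_t-X_{t-1}/\beta_t$, so that $\gamma_tz_t=\omega_tX_t-\omega_{t-1}X_{t-1}$. We have
$$
z_t-\sinh x_t=\kappa_tX_{t-1}+(\beta_tx_t-\sinh x_t)=\kappa_tX_t+(x_t/\beta_t-\sinh x_t).
$$
The two brackets have opposite signs, so $z_t-\sinh x_t$ lies between $\kappa_tX_{t-1}$ and $\kappa_tX_t$. We can thus choose $y_t$ with $|z_t-y_t|\le(\rho-\frac12)^+\kappa_t$.

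Let $n_s=1/\omega_s-1/\omega_{s+1}\ge0$ for $s<T$ and $n_T=1$. Then $\sum_{s\ge t}n_s=1/\omega_t$ and, since $X_0=0$,
$$
\begin{aligned}
\sum_{s=1}^Tn_s\sum_{t\le s}\gamma_t(u_s-u_{t-1})z_t
&=\sum_{s=1}^Tn_s\omega_su_sX_s-\sum_{t=1}^Tu_{t-1}\Big(X_t-\frac{\omega_{t-1}}{\omega_t}X_{t-1}\Big)\\
&=u_TX_T-\sum_{t=1}^Tu_{t-1}x_t .
\end{aligned}
$$
Replacing $z_t$ by $y_t$ makes the left side non-negative, by (10). The replacement changes it by at most
$$
\sum_t\frac{\gamma_t}{\omega_t}|z_t-y_t|\le(\rho-\tfrac12)^+\sum_t\tanh^2x_t\le(\rho-\tfrac12)^+Q_T .
$$
Hence $\sum_tu_{t-1}x_t\le X_T^++(\rho-\frac12)^+Q_T$. We conclude with $\ln c_t\le u_{t-1}x_t+x_t^2/8$, which is (1). ∎

The dependence on both $\ell$ and $\rho$ is optimal, even over an infinite horizon.

**Proposition 6.** *There is an absolute constant $c_0>0$ with the following property. For all $\ell\ge1$ and $\rho>0$ there are a non-constant periodic market of stock and cash, with $|X_t|\le\rho$ and $\delta_t\le1$, and priors such that*
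$$
\lim_{T\to\infty}\frac{\ln UP^\ell_T}{Q_T}\ge c_0\min(\ell,1+\rho).
$$

**Remark 5.** In the same market the BCRP earns at most $1/8$ per unit of variance in the long run. Iteration can thus multiply its growth rate by an arbitrarily large factor, with only two assets. We have not optimized $c_0$, and the value obtained below is very small.

For an integer $R\ge2$ let $m=1+(R-1)^2$, and define
$$
x_1=1,\qquad x_t=\frac1{R-1}\quad(2\le t\le m),\qquad x_{t+m}=-x_t .
$$
The log price rises from $0$ to $X_m=R$ and returns to $X_{2m}=0$, and $Q_{2m}=4$. Call a portfolio *periodic* if $u_{t+2m}=u_t$ for all $t$. Its *growth* is $G=\ln F_{2m}$ and its *height* is $\Lambda=\ln F_m$.

**Lemma 7.** *Let two periodic portfolios have the same growth $G$.*

*(a) Every holding of the two is periodic with growth $G$.*

*(b) Suppose that their allocations differ by at least $d$ at time $0$ or at time $m$, and let $0\le g\le d^2/21$. Then some mix of the two is periodic with growth exactly $G+g$. Its height lies between the smaller height and the larger height plus $g$.*

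**Proof of Lemma 7.** (a) Both values satisfy $F_{t+2m}=e^GF_t$. So does the value of the holding, and its shares are periodic.

(b) A mix is periodic, with growth $G+\sum_{t\le2m}J_t$. This is continuous in the mixing weight and equals $G$ at weight $0$. On day $1$ or day $m+1$ we have $|x_t|=1$, and the two price relatives satisfy
$$
z:=\frac{|c_t-c'_t|}{c_t+c'_t}\ge\frac{d\,(1-e^{-1})}2 .
$$
At weight $\frac12$ that day contributes $J_t=-\frac12\ln(1-z^2)\ge z^2/2\ge d^2/21$. So some weight gives growth exactly $G+g$. The corresponding height is an average of the two heights plus $\sum_{t\le m}J_t\in[0,g]$. ∎

**Proof of Proposition 6.** We maintain four portfolios of equal growth. Two have small height and disagree at time $0$. The other two have large height and disagree at time $m$. At each level, each pair profits from the disagreement within the other pair, while its own disagreement is almost unchanged.

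*Step A: two holdings.* Let $A$ and $B$ be periodic with equal growth, and put $\Delta=\Lambda(B)-\Lambda(A)$. Write $[A,B]_t$ for their holding with equal shares at time $t$. In $[A,B]_m$ the initial share of $B$ is at most $e^{-\Delta}$. In $[A,B]_0$ the share of $A$ at time $m$ is at most $e^{-\Delta}$. Consequently,
$$
\begin{aligned}
{[A,B]_m}:&\quad u_m=\tfrac12\big(u_m(A)+u_m(B)\big),&&|u_0-u_0(A)|\le e^{-\Delta},&&\Lambda\le\Lambda(A)+\ln2,\\
{[A,B]_0}:&\quad u_0=\tfrac12\big(u_0(A)+u_0(B)\big),&&|u_m-u_m(B)|\le e^{-\Delta},&&\Lambda\ge\Lambda(B)-\ln2 .
\end{aligned} \tag{11}
$$

*Step B: level $0$.* Fix $n\ge1$ and put
$$
R=3n+10,\qquad \theta=\frac1{200},\qquad g=\frac{(\theta/4)^2}{21},\qquad \varepsilon_j=e^{-2(n-j)-7}.
$$
At each level $j=0,\dots,n$ we construct periodic HOUPs $A_0,A_1,B_0,B_1$ with a common growth $G_0+jg$ such that, for $i=0,1$,
$$
\begin{aligned}
|u_0(A_i)-i\theta|&\le\varepsilon_j,&\Lambda(A_i)&\le\theta R+j+1,\\
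|u_m(B_i)-(1-i\theta)|&\le\varepsilon_j,&\Lambda(B_i)&\ge(1-\theta)R-j-1 .
\end{aligned} \tag{12}
$$

At level $0$ take $A_1=CRP(\theta)$ and $B_1=CRP(1-\theta)$. Pairing day $t$ with day $t+m$ shows that both have growth
$$
G_0=\sum_{t\le m}\ln\big(1+2\theta(1-\theta)(\cosh x_t-1)\big)\le1.1\,\theta\sum_{t\le m}x_t^2=2.2\,\theta<\frac1{84}.
$$
Cash and stock have growth $0$ and heights $0$ and $R$. Apply Lemma 7(b) with $d=\frac12$ to obtain two more portfolios of growth $G_0$: a mix $A_0$ of cash and $[\text{cash},\text{stock}]_m$, and a mix $B_0$ of stock and $[\text{cash},\text{stock}]_0$. Then (12) follows from (1), (11), $e^{-R}\le\varepsilon_0$ and $\ln2+G_0<1$. This level uses six operations.

*Step C: from level $j<n$ to level $j+1$.* By (12), every gap $\Lambda(B_k)-\Lambda(A_i)$ is at least
$$
0.99R-2j-2\ge2(n-j)+7 .
$$
So $e^{-\Delta}\le\varepsilon_j$ in (11). Also $\varepsilon_j\le e^{-7}\le\theta/4$. Thus $u_0(A_1)-u_0(A_0)$ and $u_m(B_0)-u_m(B_1)$ are both at least $\theta/2$.

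It follows that $[A_i,B_0]_m$ and $[A_i,B_1]_m$ have allocations differing by at least $\theta/4$ at time $m$. Let the new $A_i$ be their mix of growth $G_0+(j+1)g$, given by Lemma 7. Likewise $[A_0,B_i]_0$ and $[A_1,B_i]_0$ differ by at least $\theta/4$ at time $0$. Let the new $B_i$ be their mix of that same growth.

By (11), the allocation errors in (12) become at most $2\varepsilon_j\le\varepsilon_{j+1}$. The height bounds deteriorate by at most $\ln2+g<1$. This proves (12) at level $j+1$, with twelve more operations.

*Step D: conclusion.* At level $n$ we have a HOUP of order $12n+6$, in a market with $0\le X_t\le3n+10$. It earns at least $ng/4$ per unit of variance.

Let $M=\min(\ell,1+\rho)$. If $M\ge18$, take $n=\lfloor M/18\rfloor\ge M/36$. Then $12n+6\le\ell$ and $3n+10\le\rho$, and the rate is at least $gM/144$. If $M<18$, use $CRP(\frac12)$ with $x_t$ alternating between $\pm\min(\rho,1)$. Its rate is at least $\frac18-\frac1{192}$. In both cases $c_0=g/144$ works. ∎

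## 5 Examples and discussion

### 5.1 Toy example from the literature

Let the stock alternately double and halve, as in the first experiment of Turinici (2023). Seen from time $t-1$, a HOUP is a HOUP of the remaining market, with its current shares as priors. Inequality (4) over a single day therefore gives $\langle u_t-u_{t-1},f_t\rangle\ge0$. In particular, the weight of the stock cannot fall after the stock rises.

Over a rise followed by a fall, the wealth is thus multiplied by at most
$$
\max_u\,(1+u)(1-u/2)=9/8 .
$$
For even $T$, no order and no prior exceeds the value $(9/8)^{T/2}$ of the BCRP. Holding the stock only on its rising days yields $2^{T/2}$.

### 5.2 Serially correlated returns

Let $x_t=\pm\delta$ be a stationary symmetric Markov chain with one-day correlation $r\in(-1,1)$. Put $\vartheta=\cosh^{-2}\delta$ and $Z_s=\sum_{t\le s}\vartheta^{s-t}x_t$.

By (7), $\sum_t\bar u_tx_t=\sum_s\pi_s\gamma_su_sZ_s$, where $\pi_s\gamma_s=\tanh^2\delta$ for $s<T$ and $\pi_T\gamma_T=1$. Corollary 3 and (1) then bound all HOUPs simultaneously:
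$$
\ln F_T\le\Phi_T:=\frac{T\delta^2}8+\tanh^2\delta\sum_{s<T}Z_s^++Z_T^+ .
$$
Let $C_r=(1+|r|)/(1-|r|)$ be the sum of the absolute correlations over all lags. Then $\mathbb EZ_s=0$ and
$$
\mathbb EZ_s^2\le C_r\delta^2\sum_{j\ge0}\vartheta^{2j}\le\frac{C_r\delta^2}{\tanh^2\delta}.
$$
Since $\mathbb EZ_s^+=\frac12\mathbb E|Z_s|$, we obtain
$$
\limsup_{T\to\infty}\frac{\mathbb E\,\Phi_T}T\le\Big(\frac18+\frac{\sqrt{C_r}}2\Big)\delta^2 .
$$

In contrast, holding the stock exactly when $rx_{t-1}>0$ earns $|r|\delta/2$ per day. For fixed $r\ne0$, a HOUP therefore captures only a fraction $O(\delta)$ of this growth, even if its order and priors are chosen after seeing the path. For $\delta=1\%$ and $r=0.2$ the fraction is below $7.4\%$.

## 6 Conclusion

The inequality $UP\le BCRP$ survives any number of iterations once the past is discounted by realized variance. The regret is non-negative from $\lambda=1$ on, and for bounded spreads it is bounded below for $\lambda>1/4$. Both thresholds are sharp over all priors. For two assets in a band, iteration can amplify the growth from rebalancing in proportion to $\min(\ell,1+\rho)$, and no more. Although a HOUP can depend on the ordering of the days, it captures little of the one-day predictability in the model of Section 5.2.

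We have not settled the boundary case $\lambda=1/4$, nor the best constants in Section 4. Our examples use priors adapted to the market, so it also remains open whether uniform priors obey stronger ceilings.
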